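\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\MMS}{\operatorname{MMS}}
\newcommand{\F}{\mathcal F}
\newcommand{\V}{\mathcal V}

\title{\bf A Simpler Proof of Teh's Theorem on Maximin Share Allocations\\ Beyond Weakly Lexicographic Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the allocation of $m$ indivisible goods to $n$ agents with nonnegative additive valuations. Teh (2026) showed that every agent can be given her full maximin share (MMS), using $O(nm\log^2(2+m))$ arithmetic operations, when each valuation has the following form. Its lower part takes values, up to scaling, in $\{0,1,d,d+1\}$, $\{0,1,2,2e\}$, or $\{0,1,2,3,4\}$ for integers $d,e\ge2$, and each good above that part is worth at least as much as all less valuable goods together. We give a shorter, self-contained proof, for the same algorithm and with the same bounds. The original proof describes feasible targets by a separate system of inequalities for each lower family, and checks every inequality under two kinds of removal. Ours needs no such description. It treats the three families together, by either merging two bundles of a given partition or completing a round-robin partition.
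\end{abstract}

\section{Introduction}

When goods cannot be split, it may be impossible to give each of $n$ agents a $1/n$ fraction of her total value. The \emph{maximin share} (MMS) of \citet{budish2011} is a benchmark that allows for this. It is the largest $t$ such that the agent could divide the goods into $n$ bundles, each worth at least $t$ to her. An MMS allocation meets this benchmark for all agents at once.

Additive valuations do not always admit such an allocation \citep{kurokawa2018}, so exact guarantees require restrictions. One kind of restriction limits the values of single goods, for example to $\{0,1,2\}$ \citep{amanatidis2017}. Another, the \emph{weakly lexicographic} condition, makes each good outweigh all less valuable goods combined \citep{ebadian2022}. \citet{teh2026} joined the two. In his domain, an agent's less valuable goods take values in a positive multiple of one of the sets
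\begin{equation}\label{eq:families}
 \{0,1,d,d+1\},\qquad \{0,1,2,2e\},\qquad \{0,1,2,3,4\},\qquad d,e\in\mathbb Z_{\ge2},
\end{equation}
and each of her other goods is worth at least the total of all goods of smaller value. He proved that a greedy rule finds an MMS allocation in this domain.

The rule is easy to state, but its analysis is long. It characterizes feasible targets for the three families by three, four, and seven inequalities, respectively. Each inequality is then shown to survive two different removals, through a case analysis of residues, rounding errors, and small targets. Can the rule be justified without characterizing the feasible targets at all?

\subsection{Our Results}

We show that it can. We prove Teh's theorem in full (Theorem~\ref{thm:main}): the domain, the algorithm, the freedom in choosing targets and recipients, and the time and space bounds are all unchanged. Our contribution is the proof. Section~\ref{sec:preserve} takes the place of Section~4 and Appendices~A--C of \citet{teh2026} in the correctness argument, and assumes no result from that paper.

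With $k$ agents left, the algorithm gives away a bundle of some size $q$, and each other agent must still be able to form $k-1$ bundles that meet her target. We organize the proof by the values of her $(q-1)k+1$ best goods. If these are all equal, the pigeonhole principle suffices. Otherwise, any higher class is split evenly by her partition and can be set aside. For the families in \eqref{eq:families}, three cases remain.
\begin{enumerate}[leftmargin=2em,itemsep=0pt]
\item The last of these goods is worth at most one. We deal out the others in round-robin order and complete the bundles with ones.
\item The goods take two values, both at least two. The loss can be confined to two bundles of her partition, whose remainders we merge.
\item The goods take the values $4,3,2$. We use round robin again, and correct parities by exchanges within pairs of bundles.
\end{enumerate}
We also avoid the closed MMS formulas that the original running-time analysis derives from the inequalities. Run on identical agents, the algorithm decides whether a target is feasible, and $O(\log(2+m))$ such runs determine an agent's MMS.

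\subsection{Related Work}

See \citet{amanatidis2023} for a survey of fair division with indivisible goods. Exact MMS allocations exist when all agents share two values \citep{feige2022}, when each has her own two values with an integer ratio \citep{ebadian2022}, and when each has two arbitrary values \citep{zhang2026}. None of these results covers the families in \eqref{eq:families}, and we know of no proof of Theorem~\ref{thm:main} other than the original one.

The closest work is that of \citet{teh2026}. Besides the theorem and the algorithm, we take from it the plan of carrying two partition properties through the higher classes, with unused high goods replacing lost lower bundles. Our first property is his. Our second implies his second, and passes to a higher class immediately. The use of rightward replacements to constrain the selected bundle, the bundle search in Section~\ref{sec:runtime}, and Lemma~\ref{lem:recursion} also come from his paper. We include proofs of all that we use.

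Our elementary tools have been used before. Spaced bundles are due to \citet{ebadian2022}. Pigeonhole and domination arguments for removing an agent with a bundle appear in \citet{gargtaki2021} and \citet{hummel2023}. Merging two bundles is the usual way to show that a pair of goods of small total value can be removed \citep{ghodsi2018,gargtaki2021}; we apply it to bundles of any size. \citet{amanatidis2017} start from a round-robin partition for the values $\{0,1,2\}$. Binary search with a greedy feasibility test is familiar from scheduling \citep{coffman1978}.

\section{Preliminaries}\label{sec:prelim}

There are $n$ agents and a set $G$ of $m\ge1$ goods. Agent $i$ has a nonnegative additive valuation $v_i$ on \emph{bundles}, that is, subsets of $G$. For a valuation $v$ on a set $U$, a \emph{$k$-partition at $t$} is a partition of $U$ into $k$ possibly empty parts, each worth at least $t$. The largest $t$ for which one exists is $\MMS_k(v,U)$. Put $\mu_i=\MMS_n(v_i,G)$. An \emph{MMS allocation} is a partition $(A_1,\dots,A_n)$ of $G$ with $v_i(A_i)\ge\mu_i$ for all $i$. As in \citet{teh2026}, running times count comparisons and arithmetic operations, including rounding.

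\paragraph{The valuation domain.}
The goods of one positive value form a \emph{class}.

\begin{definition}[\citealp{teh2026}]\label{def:domain}
A valuation belongs to the domain $\V$ if its goods can be divided into a \emph{lower part} and zero or more \emph{higher classes} so that:
\begin{itemize}[itemsep=0pt]
\item after a positive scaling, the values in the lower part lie in one of the sets in \eqref{eq:families};
\item the value $H$ of each higher class exceeds every value in the lower part, and is at least the total value of all goods worth less than $H$.
\end{itemize}
Such a valuation is called a \emph{lexicographic extension} of its lower part.
\end{definition}

Different agents may use different divisions, scales, and sets. A valuation stays in $\V$ when goods are deleted.

\paragraph{Targets and ordered instances.}
Each agent has a fixed target $0\le t_i\le\mu_i$. A bundle is \emph{acceptable} if it meets the target of some remaining agent.

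We use the standard reduction to ordered instances \citep{bouveret2016,barman2020}. Replace the goods by $m$ ranks, where rank $r$ is worth to each agent her $r$-th largest value. This changes neither $\mu_i$ nor membership in $\V$. To convert an allocation of ranks back, let the owners of ranks $1,\dots,m$ pick, in that order, a favorite remaining good. Only $r-1$ goods are gone before pick $r$, so the picker gets at least her value for rank $r$.

From now on, $U=\{u_1,u_2,\dots\}$ is the set of unallocated goods of the ordered instance, listed from best to worst. The \emph{rank} of $u_r$ is its current position $r$.

\section{The Algorithm}\label{sec:algorithm}

Suppose that $k\ge2$ agents remain. The \emph{spaced bundles} are $S_0=\varnothing$ and
\[
 S_q=\{u_1,u_{k+1},\dots,u_{(q-1)k+1}\}\qquad\text{for }q\ge1\text{ with }(q-1)k<|U|.
\]
Let $\F_{k,q}$ consist of the bundles of $q$ goods whose ranks $r_1<\dots<r_q$ satisfy $r_j\ge(j-1)k+1$ for all $j$. We call $(r_1,\dots,r_q)$ the \emph{rank vector} of the bundle.

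\begin{algorithm}[ht]
\caption{The rightmost-bundle rule of \citet{teh2026}}\label{alg:main}
\begin{algorithmic}[1]
\State Pass to the ordered instance, and dismiss the agents with target zero.
\While{$k\ge2$ agents remain}
 \State Let $q$ be the smallest index with $S_q$ acceptable.
 \State Let $B$ be the acceptable member of $\F_{k,q}$ with lexicographically largest rank vector.
 \State Pick any remaining agent $i$ with $v_i(B)\ge t_i$. She leaves with $B$.
\EndWhile
\State The unallocated goods go to the remaining agent, or to any agent if none remains.
\State Convert the ranks back to goods.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\citealp[Theorem~3.1]{teh2026}}]\label{thm:main}
Let every agent's valuation belong to $\V$. For any targets $0\le t_i\le\mu_i$ and any choice of recipients, Algorithm~\ref{alg:main} gives each agent $i$ a bundle worth at least $t_i$. In particular, an MMS allocation exists. The values $\mu_i$ and the allocation can be computed in $O(nm\log^2(2+m))$ time and $O(nm)$ space.
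\end{theorem}

\section{Preserving a Target Partition}\label{sec:preserve}

We examine one iteration from the viewpoint of one agent. Fix her ordered valuation $v$ and an integer $k\ge2$. For $t>0$ and $q\ge1$, call the triple $(U,t,q)$ \emph{admissible} if
\[
 U\text{ has a $k$-partition at }t,\qquad (q-1)k<|U|,\qquad v(S_{q-1})<t.
\]
A bundle is \emph{full} if it is worth at least $t$. It is \emph{removable} if its complement in $U$ contains $k-1$ disjoint full bundles. A member of $\F_{k,q}$ is \emph{late} if no full member has a lexicographically larger rank vector; a late bundle need not be full. We prove two properties together.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item\label{p:one} Every late member of $\F_{k,q}$ is removable.
\item\label{p:two} The set $U\setminus S_q$ contains $k-1$ disjoint bundles, of which $k-2$ are full and the other, the \emph{reserve}, is worth at least $\min\{t,v(u_1)\}$.
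\end{enumerate}
The algorithm relies on \ref{p:one}. Property~\ref{p:two} serves the induction over classes: if a full bundle loses any one good, adding the reserve makes it full again.

\begin{theorem}\label{thm:preserve}
If $v\in\V$, then every admissible triple has properties \ref{p:one} and \ref{p:two}.
\end{theorem}

\subsection{Comparing and Merging Bundles}\label{sec:tools}

A bundle $C$ \emph{dominates} $B$ if, for every $z\ge0$, it has at least as many goods of value at least $z$ as $B$ has. Equivalently, $|C|\ge|B|$ and, for each $j\le|B|$, the $j$-th best good of $C$ is worth at least the $j$-th best good of $B$. Thus $S_q$ dominates every member of $\F_{k,q}$. The \emph{value list} of a bundle gives the values of its goods in nonincreasing order.

\begin{lemma}\label{lem:tools}
The following hold for every admissible triple.
\begin{enumerate}[label=(\alph*),leftmargin=2.2em,itemsep=0pt]
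\item\label{t:dom} If $C$ dominates $B$, then any disjoint bundles in $U\setminus C$ can be replaced by disjoint bundles in $U\setminus B$ of at least the same values. In particular, $B$ is removable if $C$ is.
\item\label{t:merge} Let $P,Q$ be distinct parts of a $k$-partition at $t$, and let $C\subseteq P\cup Q$. If $v(C)\le v(P)$, and in particular if $v(C)\le t$, then $C$ is removable.
\item\label{t:lex} Let $B$ be late, and let $C$ be a full bundle of $q$ goods dominated by $S_q$. Then the value list of $B$ is lexicographically at most that of $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By the counting definition, $U\setminus B$ dominates $U\setminus C$. For each $j$, replace the $j$-th good of $U\setminus C$ by the $j$-th good of $U\setminus B$.

(b) The bundle $(P\cup Q)\setminus C$ is worth at least $v(Q)\ge t$, and the other $k-2$ parts are intact.

(c) Let $(b_j)$ and $(c_j)$ be the rank vectors. Suppose that the value lists first differ at position $i$, with $v(u_{b_i})>v(u_{c_i})$. Then $c_i>b_i$. Take the ranks $b_j$ for $j<i$ and $\max\{c_j,(j-1)k+1\}$ for $j\ge i$. They are increasing and define a member of $\F_{k,q}$. This member has the value list of $C$, because $S_q$ dominates $C$. So it is full and has a larger rank vector than $B$, a contradiction.
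\end{proof}

The next two subsections share some notation. Fix a $k$-partition at $t$; the word \emph{part} refers to this partition. The first $(q-1)k+1$ goods of $U$ form the \emph{front}. Its largest and smallest values are
\[
 x=v(u_1)\qquad\text{and}\qquad w=v(u_{(q-1)k+1}).
\]
Some part $P$ contains at least $q$ goods of the front. Let $T$ consist of the first $q$ goods of $P$. Since $T$ lies in one part, it is removable.

If $S_q$ is removable, then \ref{p:two} is immediate and \ref{p:one} follows from Lemma~\ref{lem:tools}\ref{t:dom}. This happens whenever $T$ dominates $S_q$. In particular, \emph{both properties hold when $x=w$}.

\subsection{Setting Aside a Higher Class}

The base case of Theorem~\ref{thm:preserve} is the following lemma, proved in Section~\ref{sec:lower}.

\begin{lemma}\label{lem:lower}
If the values of all goods in $U$ lie, after a positive scaling, in one of the sets in \eqref{eq:families}, then every admissible triple $(U,t,q)$ has properties \ref{p:one} and \ref{p:two}.
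\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:preserve}]
We use induction on the number of higher classes. By Lemma~\ref{lem:lower} and the preceding remark, we may assume that the goods worth $x$ form a higher class $L$ and that $x>w$. Put $U'=U\setminus L$ and $\ell=\ceil{|L|/k}\ge1$.

Since $x>w$, the bundle $S_{q-1}$ contains $\ell$ goods of $L$. Hence $\ell<q$ and $\ell x<t$. A bundle with fewer than $\ell$ goods of $L$ is worth at most $(\ell-1)x+v(U')\le\ell x<t$. So each part has at least $\ell$ goods of $L$. It follows that $|L|=k\ell$ and that each part has exactly $\ell$. Therefore
\[
 (U',t',q'),\qquad\text{where } t'=t-\ell x\text{ and } q'=q-\ell,
\]
is admissible, and its spaced bundle of size $q'$ is $S_q\setminus L$. By induction it has both properties. Adding $\ell$ goods of $L\setminus S_q$ to each of the $k-1$ bundles in its property~\ref{p:two} proves \ref{p:two} for $U$.

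For \ref{p:one}, let $B$ be late. By the rank bounds, its last $q'$ goods lie in $U'$ and form a member $B'$ of the family $\F_{k,q'}$ for $U'$. Write $|B\cap L|=\ell-f$ with $f\ge0$, so that $L\setminus B$ has $(k-1)\ell+f$ goods. Put $(k-1)\ell$ of them aside, $\ell$ for each future bundle. It remains to form $k-1$ disjoint bundles worth at least $t'$ from $U'\setminus B$ and the $f$ spare goods of $L$.

If $f=0$, then $B'$ is late for $(U',t',q')$. Indeed, a member with a larger rank vector and value at least $t'$, joined with $B\cap L$, would contradict the lateness of $B$. Property~\ref{p:one} for $U'$ gives the required bundles.

If $f\ge1$, then property~\ref{p:two} for $U'$ and Lemma~\ref{lem:tools}\ref{t:dom} give $k-2$ bundles worth at least $t'$, and a reserve, inside $U'\setminus B'$. Delete the other $f$ goods of $B\cap U'$ one at a time. The reserve makes up for the first deletion, and each later one spoils at most one bundle. At least $k-1-f$ bundles survive. Each spare good of $L$ supplies another, as $x\ge v(U')\ge t'$.
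\end{proof}

\subsection{The Lower Part}\label{sec:lower}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Scale the values into a set in \eqref{eq:families} and round $t$ up to an integer. This does not change which bundles are full. We call a good of value $1$ a \emph{one}, and similarly for other values. We may assume $x>w$. Then $q\ge2$, and
\begin{equation}\label{eq:bounds}
 x\le v(S_{q-1})\le t-1,\qquad v(S_q)\le t-1+w.
\end{equation}
Deal the first $(q-1)k$ goods in round-robin order into the \emph{piles}
\[
 D_i=\{u_i,u_{k+i},\dots,u_{(q-2)k+i}\},\qquad i=1,\dots,k.
\]
The pile $D_1=S_{q-1}$ dominates the others, so every pile is worth at most $t-1$.

\paragraph{Case 1: $w\le1$.}
All goods outside the piles are worth zero or one. Since $v(U)\ge kt$, there are enough ones to bring every pile to exactly $t$. The first completed pile is then removable. It has received at least one unit of value, so it dominates $S_q$. Hence $S_q$ is removable, and both properties hold.

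\paragraph{Case 2: $w\ge2$, and the front has only the values $x$ and $w$.}
By \eqref{eq:families}, either $x=w+1$, or $w=2$ and $x$ is even. Let $S_q$ and $T$ contain $\alpha$ and $p$ goods worth $x$, respectively. If $p\ge\alpha$, then $T$ dominates $S_q$ and we are done. So assume $p<\alpha$. As $\alpha<q$, the part $P$ has exactly $p$ goods worth $x$. There are at least $(\alpha-1)k+1$ such goods in $U$, so some part $Q\ne P$ has at least $\alpha$ of them. For $p\le j\le\alpha$, form a bundle
\[
 C_j:\quad j\text{ goods worth $x$ from }Q,\text{ and }q-j\text{ goods worth $w$ from }T.
\]
Each $C_j$ is dominated by $S_q$, and $C_\alpha$ has the same value list as $S_q$.

For \ref{p:two}, it suffices by Lemma~\ref{lem:tools}\ref{t:dom} to show that $R=(P\cup Q)\setminus C_\alpha$ is worth at least $x$. If $w=2$, then \eqref{eq:bounds} gives $v(R)\ge2t-(t+1)\ge x$. If $x=w+1$, then $R$ contains a good worth $w$ from $T$. It also contains the rest of $Q$, which is worth at least $t-\alpha x\ge t-v(S_{q-1})\ge1$.

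For \ref{p:one}, let $B$ be late, with $j\le\alpha$ goods worth $x$. If $j\le p$, then $T$ dominates $B$. Otherwise $C_j$ dominates $B$, and Lemma~\ref{lem:tools}\ref{t:merge} finishes the proof unless
\[
 v(C_j)>v(P)\ge t.
\]
Assume this inequality. If $x=w+1$, then $C_{j-1}$ is full and has fewer goods worth $x$ than $B$, contrary to Lemma~\ref{lem:tools}\ref{t:lex}. So $w=2$ and $x$ is even. By \eqref{eq:bounds}, $v(C_j)=t+1$ and $v(P)=t$. Since $v(C_j)$ is even, $v(P)$ is odd, and $P$ contains a one. Substitute it for a two of $C_j$. The resulting bundle $C\subseteq P\cup Q$ is worth exactly $t$, so it is removable. By Lemma~\ref{lem:tools}\ref{t:lex}, $B$ has no more twos than $C$. Thus $C$ dominates $B$.

\paragraph{Case 3: the front has exactly the values $4,3,2$.}
By \eqref{eq:families}, this is the only case left. Here $x=4$ and $w=2$, and all threes lie in the piles.

\smallskip\noindent\emph{Choosing a bundle $C$ worth at most $t$.}
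If $v(S_q)\le t$, let $C=S_q$. Otherwise $v(S_q)=t+1$, and we obtain $C$, of value $t$, by one trade between $S_q$ and a pile $D_i$ with $i\ge2$.
\begin{itemize}[itemsep=0pt]
\item If some three lies outside $S_q$, trade $u_1$ for it.
\item Otherwise $U$ has only one three, because $S_q$ has no two consecutive goods. This three lies in $D_1$ and has rank at least $k+1$. Trade it for the next good, which is a two in $D_2$.
\end{itemize}
The altered pile is worth at most $t$. It contains a four, namely $u_1$ after the first trade and $u_2$ after the second.

The bundle $C$ dominates every late $B$. This is clear if $C=S_q$. After a trade, since $S_q$ dominates $B$, domination by $C$ could fail only if $B$ had as many fours as $S_q$ and, for the second trade, also the unique three. The value list of $B$ would then exceed that of $C$, contrary to Lemma~\ref{lem:tools}\ref{t:lex}.

It now suffices to show that $C$ is removable. This gives \ref{p:one} by domination. It also gives \ref{p:two}, since undoing the trade costs at most one bundle one unit of value, and $t-1\ge x$.

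\smallskip\noindent\emph{Completing the piles.}
From here on, the piles are $D_2,\dots,D_k$ after the trade, if there was one. The \emph{deficit} of a pile $D$ is $t-v(D)\ge0$, and the pile is \emph{odd} if its deficit is odd. The goods behind the front are worth at most two each. Their total value exceeds the sum of the deficits by
\[
 \sigma=v(U)-v(C)-(k-1)t\ \ge\ v(U)-kt\ \ge\ 0.
\]
Let $c$ be the number of ones in $U$, all of which lie behind the front, and let $s$ be the number of odd piles. We claim that all piles can be made full if
\begin{equation}\label{eq:parity}
 s\le c+\sigma.
\end{equation}
Give a one to each of $\min\{s,c\}$ odd piles, and round up the other odd deficits, of which there are at most $\sigma$. The deficits are now even, and their sum is at most the value of the unused goods. Add first the twos and then the ones, each to a pile whose deficit is still positive. No deficit becomes negative, so no value is wasted and all deficits reach zero. This proves the claim.

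\smallskip\noindent\emph{Achieving \eqref{eq:parity}.}
Let $h$ be the number of threes in $U$. They have consecutive ranks, so round robin spreads them as evenly as possible.

Suppose first that $t$ is odd and $h<k$. No pile has two threes. Neither has $C$: it has at most one without a trade, and after a trade it has at most two and its value $t$ is odd. So exactly $k-h$ of $C,D_2,\dots,D_k$ have no three. The odd piles have even value and are among these, so $s\le k-h$. On the other hand, at least $k-h$ parts of the fixed partition have no three. Each of them contains a one, or has even value and is therefore worth at least $t+1$. Hence $k-h\le c+v(U)-kt\le c+\sigma$, as required.

Suppose instead that $t$ is even or $h\ge k$. Then every odd pile, except perhaps the altered one, contains a three. Group the odd piles into pairs, with at most one left over. Name each pair $D,D'$ so that $D$ contains a three. If $D'$ contains a four, swap that four with the three. If not, then $D'$ is unaltered and $v(D')\le v(S_{q-1})-1\le t-2$. Its deficit is odd, hence at least three, and we move the three from $D$ to $D'$. In either case both deficits become even and stay nonnegative, while $c$ and $\sigma$ do not change. Now $s\le1$. The goods behind the front have total value congruent to $c$ modulo two, so $c\equiv s+\sigma\pmod2$. Thus $s=1$ forces $c+\sigma\ge1$, and \eqref{eq:parity} holds.
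\end{proof}

\subsection{Correctness of the Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We maintain that, with $k$ agents remaining, each of them satisfies $\MMS_k(v_i,U)\ge t_i$. This holds initially, since dismissing agents only lets the others merge parts.

Consider an iteration. Cut $U$ into consecutive blocks of $k$ goods, the last possibly shorter. The longest spaced bundle takes the best good of each block, so it is worth at least $v_i(U)/k\ge t_i$ to each remaining agent. Hence $q$ exists. We have $q\ge1$ because the remaining targets are positive, and $B$ exists because $S_q\in\F_{k,q}$.

Fix a remaining agent $i$ and put $t=\MMS_k(v_i,U)\ge t_i$. The choice of $q$ gives $v_i(S_{q-1})<t_i\le t$, so $(U,t,q)$ is admissible for $v_i$. Every full bundle is acceptable, so $B$ is late. Theorem~\ref{thm:preserve} yields
\[
 \MMS_{k-1}(v_i,U\setminus B)\ \ge\ \MMS_k(v_i,U).
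\]
The invariant is thus preserved whoever receives $B$, and the valuations stay in $\V$. Each recipient meets her target, and the last agent does so by the invariant. Converting ranks to goods lowers no agent's value. The time and space bounds are proved in the next section.
\end{proof}

\section{Efficient Implementation}\label{sec:runtime}

Sorting all valuations takes $O(nm\log(2+m))$ time. The final conversion takes $O(nm)$ time, with one pointer moving down each agent's sorted list. It remains to select the bundles and to compute the values $\mu_i$.

\paragraph{Selecting the bundles.}
We follow \citet{teh2026}, who credits the completion test below to \citet{huangzhou2025}. A binary indexed tree stores $m$ numbers in $O(m)$ space, and can change an entry or sum an interval in $O(\log(2+m))$ time \citep{fenwick1994}. Keep one for each agent's sorted values, setting allocated goods to zero. In each iteration, list the remaining goods in $O(m)$ time. Then find $q$, and each agent's values for all suffixes of $S_q$, in $O(kq)$ time.

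The ranks of $B$ are found in order. Suppose that $r_1,\dots,r_{j-1}$ are known, with $r_0=0$. For a candidate $r$ with $\max\{r_{j-1},(j-1)k\}<r\le|U|-q+j$, complete the rank vector by
\[
 r_i=\max\{r+i-j,\ (i-1)k+1\},\qquad i=j,\dots,q.
\]
This member of $\F_{k,q}$ dominates every other member that starts with $r_1,\dots,r_{j-1},r$, and its value to each agent is nonincreasing in $r$. So the $j$-th rank of $B$ is the largest $r$ whose completion is acceptable, and binary search finds it.

The displayed ranks form an interval followed by a possibly empty suffix of $S_q$. The changeover is found by solving one linear inequality. Thus one tree query and one stored sum per agent evaluate a completion, and an iteration costs $O(m+kq\log^2(2+m))$, including tree updates. There are fewer than $n$ iterations, and their sizes $q$ sum to at most $m$. The total is $O(nm\log^2(2+m))$ time and $O(nm)$ space.

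\paragraph{Computing the MMS values.}
Higher classes are handled by the following identity of \citet[Lemma~4.2]{teh2026}, which extends a computation for weakly lexicographic valuations \citep{aziz2023,hosseini2024}.

\begin{lemma}\label{lem:recursion}
Let $L$ be disjoint from $U$ and consist of $k\ell+r$ goods, each worth $H\ge v(U)$, where $0\le r<k$. Then $\MMS_k(v,U\cup L)=\ell H+\MMS_{k-r}(v,U)$.
\end{lemma}

\begin{proof}
For the lower bound, form $r$ bundles of $\ell+1$ goods of $L$, and add $\ell$ goods of $L$ to each part of an optimal $(k-r)$-partition of $U$. Conversely, take a $k$-partition at $\ell H+z$ with $z>0$. Each part needs at least $\ell$ goods of $L$, so at least $k-r$ parts have exactly $\ell$. Each of these has value at least $z$ in $U$.
\end{proof}

Fix an agent and start with $k=n$. Apply Lemma~\ref{lem:recursion} to her top class for as long as one of its goods is worth at least all less valuable goods together. With suffix sums this takes $O(m)$ time, and it removes every higher class. We are left to compute $\mu=\MMS_k(v,U)$ for some $k\ge1$ and some subset $U$ of her lower part.

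If $v(U)=0$, then $\mu=0$. Otherwise $U$ has between two and four distinct positive values, since a single one would have been removed. Let $y$ be the smallest and $x$ the largest. By \eqref{eq:families}, dividing by one of $y$, $y/2$, $y/3$, and $x-y$ puts the values into one of the three sets. Find such a scaling in constant time, and let $M$ be $d$, $2e$, or $4$, according to the set. Every good is now worth $0$, $1$, $2$, $3$, $M$, or $M+1$. Since $\mu$ is the value of a bundle,
\[
 \mu=aM+b\qquad\text{for some integers }0\le a\le m\text{ and }0\le b\le3m.
\]
One binary search finds the largest integer $a^*\le m$ with $a^*M\le\mu$. As $a^*\ge a$, the integer $\mu-a^*M$ lies between $0$ and $3m$, and a second binary search finds it. So $O(\log(2+m))$ tests of the form ``is $t\le\mu$?'' suffice, however large $M$ is.

To test $t>0$, run Algorithm~\ref{alg:main} on $U$ with $k$ copies of the agent, all with target $t$. Answer yes if every iteration finds an acceptable spaced bundle and the last agent also gets value at least $t$. If $t\le\mu$, this happens by Section~\ref{sec:preserve}. If it happens, the output is a $k$-partition at $t$, so $t\le\mu$.

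Such a run involves one valuation with at most five values. We store only their multiplicities, from which the value of any interval of ranks is read in constant time. An iteration that removes $q\ge1$ goods then costs $O(q\log(2+m))$, and a failed iteration costs $O(m)$ and ends the run. A test therefore takes $O(m\log(2+m))$ time. Over all agents, the values $\mu_i$ cost $O(nm\log^2(2+m))$ time and $O(nm)$ space. This completes the proof of Theorem~\ref{thm:main}.

\section{Discussion}

The proof of Lemma~\ref{lem:lower} uses one fact about the sets in \eqref{eq:families}, apart from integrality. If the front has several values, all at least two, then they are two consecutive integers, or $2$ and an even number, or $4,3,2$. The conditions in the first two alternatives cannot simply be dropped. For two identical agents with values $5,3,3,1,1,1$, an example from \citet{teh2026}, the MMS is $7$, but the algorithm selects $5+3$ and leaves $6$. With values $5,5,2,2,2,2,2$, the MMS is $10$, but it selects $5+2+2+2$ and leaves $9$.

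The longer proof gives information that ours does not, notably exact feasibility criteria and closed MMS formulas for the three families. Theorem~\ref{thm:main} needs neither. The examples above show that covering all values in $\{0,1,\dots,5\}$, if possible, would require a different allocation rule.

\subsection*{Declaration of generative AI use}

This paper, including its proofs, was written by an AI system. It has not been refereed or formally verified.

\end{document}
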